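\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nm}{N_{\mathrm{meas}}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\begin{document}

\title{Optimal Pauli channel learning at every level of entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Entanglement speeds up Pauli channel learning exponentially, but the value of a limited amount of it has been determined only for restricted learners. We determine it for general ones. With $k\le n$ ancillary qubits, $\Theta(2^{n-k}\varepsilon^{-2}\log(1/\delta))$ uses of an $n$-qubit Pauli channel are necessary and sufficient to estimate each eigenvalue to error $\varepsilon$ with failure probability $\delta$. The learner may concatenate the channel, measure mid-circuit, and keep the ancilla coherent throughout. The lower bound also holds for an arbitrarily large ancilla if the probes have Schmidt number at most $2^k$. The best previous bound for general $k$-qubit learners was $\Omega(2^{(n-k)/3})$. We also strengthen the entanglement-free bound of Chen, Oh, Zhou, Huang, and Jiang within its own model. We find the exact leading constant as $\varepsilon,\delta\to0$, and we show that estimating all eigenvalues at once takes $\Theta(n2^n\varepsilon^{-2})$ rounds of measurement when $\varepsilon\le c/n$, for an absolute constant $c$. In that range, adaptivity cannot avoid the factor $n$ that comes from the union bound.
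\end{abstract}

\maketitle

A learner who can entangle a physical system with a quantum memory may need exponentially fewer experiments than one who cannot~\cite{huang22,cchl}. Such separations usually compare no entanglement with unlimited entanglement. A real device lies between these extremes, so one would like to know how the cost of learning depends on the amount available.

Pauli channel learning is a natural place to ask this question. The task is basic to noise characterization~\cite{fw}, and both extremes are understood. With $n$ Bell pairs per use, $O(\varepsilon^{-2})$ uses suffice to estimate each eigenvalue of an $n$-qubit Pauli channel to error $\varepsilon$~\cite{czsj}. Without entanglement, Chen, Oh, Zhou, Huang, and Jiang~\cite{source} proved that $\Omega(2^n\varepsilon^{-2})$ rounds of measurement are needed, for $\varepsilon\le1/6$ and success probability $2/3$.

Two gaps remain after Ref.~\cite{source}. The first, posed there as an open problem, is whether the scaling $2^{n-k}\varepsilon^{-2}$ achieved with $k$ ancillary qubits~\cite{czsj} is optimal. It is known to be optimal if everything is measured after each use~\cite{ko,kjo}. If the ancilla stays coherent and the channel is concatenated, the known bound is only $\Omega(2^{(n-k)/3})$~\cite{cg}. The second gap concerns estimating all eigenvalues at once. The upper bound then gains a factor of $n$, whose necessity has been shown only for non-adaptive learners~\cite{czsj}.

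In this work, we close the first gap completely, including the dependence on the failure probability. The proof rests on a chain rule for the relative entropy that charges each channel use only for the entanglement of its input. The same rule gives the total number of ebits needed for any advantage. For entanglement-free schemes, we obtain the optimal leading constant, and we close the second gap whenever $\varepsilon$ is below a constant multiple of $1/n$.

\section{Setup}

Let $d=2^n$ and let $\{P_a\}$ be the $n$-qubit Pauli operators, with $P_0=I$. A Pauli channel on the main system $S$ has the form
\begin{equation}
\Lambda(\rho)=\frac1d\sum_a\lambda_a\Tr[P_a\rho]\,P_a ,
\end{equation}
and the $\lambda_a$ are its eigenvalues. A \emph{scheme} alternates $N$ uses of $\Lambda$ with arbitrary channels on $AS$ and ends with a measurement. The ancillary system $A$ contains everything else the learner holds, including classical records. The scheme outputs estimates $\widehat\lambda_a$ for all $a$. It is an \emph{$(\varepsilon,\delta)$-learner} if
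\begin{equation}
\Pr\bigl[|\widehat\lambda_a-\lambda_a|>\varepsilon\bigr]\le\delta
\quad\text{for every $\Lambda$ and every $a$}.
\end{equation}
This is the task of Ref.~\cite{source}, where $\delta=1/3$. It is a \emph{simultaneous} $(\varepsilon,\delta)$-learner if $\Pr[\max_a|\widehat\lambda_a-\lambda_a|>\varepsilon]\le\delta$ for every $\Lambda$.

We limit entanglement only at the moments when the channel is used. For $1\le K\le d$, call a scheme \emph{$K$-bounded} if the joint state $\rho$ entering each use satisfies
\begin{equation}\label{eq:K}
\rho\le K\,\sigma_A\otimes I_S\quad\text{for some state }\sigma_A .
\end{equation}
This is the conditional min-entropy condition $H_{\min}(S|A)\ge-\log_2K$, which Ref.~\cite{kjo} imposed on freshly prepared probes. Here the probe may depend coherently on all earlier uses. The condition covers the usual models.

\begin{proposition}\label{prop:models}
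A scheme whose channel inputs have Schmidt number at most $K$ across $A$ and $S$ is $K$-bounded. In particular, schemes with $k$ ancillary qubits and unlimited classical memory are $2^k$-bounded, and the entanglement-free schemes of Ref.~\cite{source} are $1$-bounded. Schemes whose channel inputs have positive partial transpose are also $1$-bounded.
\end{proposition}

Formal definitions and the proof are in Sec.~\ref{sm:models} of the Supplemental Materials (SM). For entanglement-free schemes we follow Ref.~\cite{source} and also count the number $\Nm\le N$ of nontrivial measurements. With an ancilla the right cost is $N$, since $O(\varepsilon^{-2}\log n)$ ancillary qubits already allow polynomially many measurements~\cite{cg}.

\section{Bounds on Pauli channel learning with limited entanglement}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $0<\varepsilon,\delta<1/2$. Every $K$-bounded $(\varepsilon,\delta)$-learner satisfies
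\begin{equation}
N\ \ge\ \frac{4^n-1}{2^nK-1}\cdot\frac{(1-\varepsilon)^2}{\varepsilon^2}\,\ln\frac{1}{4\delta(1-\delta)} .
\end{equation}
\end{theorem}

The protocol of Ref.~\cite{czsj} is an $(\varepsilon,\delta)$-learner with $k$ ancillary qubits and
\begin{equation}\label{eq:upper}
N=(2^{n-k}+1)\,\bigl\lceil2\varepsilon^{-2}\ln(2/\delta)\bigr\rceil .
\end{equation}
The optimal sample complexity is therefore $\Theta(2^{n-k}\varepsilon^{-2}\log(1/\delta))$ for all $0\le k\le n$, $\varepsilon<1/2$ and $\delta\le1/3$. Adaptivity, concatenation and long-lived coherence together save at most a constant factor.

\begin{proof}[Proof Sketch of Theorem~\ref{th:main}]
As in Ref.~\cite{source}, we compare the completely depolarizing channel $\Lambda_0$ with the channel $\Lambda_{a,\theta}$ whose only nontrivial eigenvalue is $\lambda_a=\theta$. A probe that is independent of $a$ is sensitive to at most about a $K/d$ fraction of the labels $a$. The obstacle is that under $\Lambda_{a,\theta}$ the probe does depend on $a$, through the quantum memory. For $0<\theta<1/2$ we write
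\begin{equation}
\Lambda_0=\theta\,\Lambda_{a,1}+(1-\theta)\,\Lambda_{a,-\theta/(1-\theta)},\qquad
\Lambda_{a,\theta}=\theta\,\Lambda_{a,1}+(1-\theta)\,\Lambda_0 ,
\end{equation}
and apply joint convexity of the relative entropy. In the first branch the two experiments use the same channel, so they cannot become easier to distinguish. In the second branch the perturbation has moved to the null experiment, whose probe is independent of $a$. On average over $a$, each use thus adds $O(\theta^2K/d)$ to the relative entropy, while a learner must accumulate $\Omega(\log(1/\delta))$. The full proof is in SM Sec.~\ref{sm:main}.
\end{proof}

The proof applies to unrestricted schemes as well, and then it limits their total entanglement. Let $\mathcal E$ be the sum, over all $N$ uses, of the entanglement of formation (in ebits) of the state entering that use when $\Lambda=\Lambda_0$.

\begin{corollary}\label{cor:ebits}
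Let $0<\varepsilon,\delta<1/2$. Every $(\varepsilon,\delta)$-learner satisfies
\begin{equation}
\frac{N}{2^n}+\frac{4\mathcal E}{n}\ \ge\ \frac38\cdot\frac{(1-\varepsilon)^2}{\varepsilon^2}\,\ln\frac1{4\delta(1-\delta)} .
\end{equation}
\end{corollary}

Kim and Oh~\cite{ko} showed that an exponential advantage survives with very little entanglement per probe. Corollary~\ref{cor:ebits} shows that the total cannot be small. For $\delta\le1/3$, a learner that beats the entanglement-free cost by more than a constant factor must send $\Omega(n\varepsilon^{-2}\log(1/\delta))$ ebits through the channel. The Bell-pair protocol attains this.

At $K=1$, Theorem~\ref{th:main} and Eq.~\eqref{eq:upper} differ by a factor that tends to $2$ as $\varepsilon,\delta\to0$. For entanglement-free schemes we remove this factor, even when only measurements are counted.

\begin{theorem}\label{th:constant}
Let $0<\varepsilon,\delta<1/2$. Every entanglement-free $(\varepsilon,\delta)$-learner satisfies
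\begin{equation}
\Nm\ \ge\ (1-\varepsilon)(1-2\varepsilon)^2\,\frac{2^n+1}{\varepsilon^2}\left(\sqrt{1+2\ln\tfrac1{2\delta}}-1\right)^2 .
\end{equation}
Hence the optimal number of measurements is $(2+o(1))(2^n+1)\,\varepsilon^{-2}\ln(1/\delta)$ as $\varepsilon,\delta\to0$, uniformly in $n$.
\end{theorem}

The proof is in SM Sec.~\ref{sm:constant}.

\section{Bounds on learning all eigenvalues at once}

Replacing $\delta$ by $4^{-n}\delta$ in Eq.~\eqref{eq:upper} gives a simultaneous learner with $N=O(2^{n-k}\varepsilon^{-2}(n+\log(1/\delta)))$. One might expect adaptivity to remove the term $n$: make a rough pass over all eigenvalues, then return only to those that look suspicious. Elimination of this kind does remove the corresponding logarithm in other problems~\cite{castro,ts1}. We show that it fails here once the precision is of order $1/n$.

\begin{theorem}\label{th:sim}
Let $0<\varepsilon\le1/(2100n)$ and $0<\delta\le1/3$. Every entanglement-free simultaneous $(\varepsilon,\delta)$-learner satisfies
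\begin{equation}
\Nm=\Omega\!\left(\frac{2^n\,\bigl(n+\log(1/\delta)\bigr)}{\varepsilon^2}\right).
\end{equation}
\end{theorem}

This matches the upper bound and exceeds the lower bound of Ref.~\cite{source} by a factor of $n$.

\begin{proof}[Proof Sketch of Theorem~\ref{th:sim}]
A simultaneous learner identifies $a$ from $\Lambda_{a,3\varepsilon}$, which requires $\Omega(n)$ nats. A round yields $O(\varepsilon^2/d)$ nats unless the learner can aim its probe or measurement at labels of unusually high likelihood. But it can aim only at a set of Pauli operators that have large expectation values in a single state. Such sets are covered by a small family, of size $e^{O(n^2)}$ at a constant threshold. After stopping the likelihood ratios at a suitable level, we show that their sum over each set in the family stays small throughout the experiment. So there is nowhere profitable to aim. The full proof is in SM Sec.~\ref{sm:sim}.
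\end{proof}

With entanglement, we obtain a smaller extra factor that is valid for every $K$.

\begin{theorem}\label{th:simK}
Let $0<\varepsilon\le1/15$, $0<\delta\le1/3$, and $m=\min\{4^n/2,\lfloor1/(6\varepsilon)\rfloor\}$. Every $K$-bounded simultaneous $(\varepsilon,\delta)$-learner satisfies
\begin{equation}
N\ \ge\ \frac{2^n}{200K\varepsilon^2}\,\ln\frac m\delta .
\end{equation}
\end{theorem}

For $\varepsilon\le2^{-\Omega(n)}$ this gives the tight rate $\Theta(2^{n-k}\varepsilon^{-2}(n+\log(1/\delta)))$ for every $k$. The proof is also in SM Sec.~\ref{sm:sim}.

\section{Discussion}

We have determined the sample complexity of Pauli channel learning jointly in the system size, the number of ancillary qubits, the precision and the confidence. The non-adaptive protocol of Ref.~\cite{czsj} is optimal up to a constant factor in all four parameters.

Earlier lower bounds for this task compare as follows. Without an ancilla, Refs.~\cite{source,cg} independently obtained $\Omega(2^n\varepsilon^{-2})$ at constant confidence. The Fisher-information analysis of Ref.~\cite{klj} also leaves a gap of order $n$ for the simultaneous task. With $k$ ancillary qubits and no concatenation, Ref.~\cite{czsj} proved $\Omega(n2^{n-k})$ for non-adaptive simultaneous learners, and Ref.~\cite{ko} proved $\Omega(2^{n-k}\varepsilon^{-2})$ for adaptive learners. With concatenation, Ref.~\cite{cg} proved $\Omega(2^{(n-k)/3})$. Ref.~\cite{kjo} considered fresh probes obeying Eq.~\eqref{eq:K}. It obtained $\Omega(2^n/(K\varepsilon^2))$ when each output is measured at once, and $\Omega(\sqrt{2^n/K}/\varepsilon)$ when outputs are processed coherently, and it asked whether the square-root loss is real. Theorem~\ref{th:main} shows that the loss is not real in that model. We do not treat the second model of Ref.~\cite{kjo}, which restricts measurements instead of inputs.

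Memory tradeoffs for estimating Pauli observables of a \emph{state} are studied in Refs.~\cite{cchl,cgy,ts1,ts2}. The closest in method is Ref.~\cite{ts1}. It uses relative-entropy increments and stopped likelihood ratios to recover the union-bound logarithm for Pauli observables of logarithmic weight, with $O(\log n)$ qubits of memory. The full set of Pauli operators is outside its scope.

Several of our ingredients are borrowed. The hard instances and the recurrence for mid-circuit states come from Refs.~\cite{czsj,source}. Bounding adaptive protocols one use at a time is the method of amortized divergences~\cite{wbhk}, and our use of Eq.~\eqref{eq:pyth} follows the analysis of replacer channels in Ref.~\cite{cmw}. Sum rules like Lemma~\ref{lem:sum} underlie the bounds for learners that measure after each use~\cite{ko,kjo,loss}. The covering lemma is the mistake bound for online learning of states~\cite{online}; see Ref.~\cite{liu} for related covering estimates. Theorem~\ref{th:simK} compares supports that differ in one element, as in adaptive sensing~\cite{castro}. The new steps are the convex splitting in Lemma~\ref{lem:chain} and the uniform control of likelihood ratios in Lemma~\ref{lem:stay}.

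For simultaneous learning our results are incomplete. We do not know whether the factor $n$ is necessary at constant $\varepsilon$ and $\delta$. The restriction on $\varepsilon$ in Theorem~\ref{th:sim} is needed to bound the martingale increments in Lemma~\ref{lem:stay}. It is also open whether Theorem~\ref{th:sim} extends to general $K$ at inverse-polynomial precision.

\newpage
\begin{center}
\textbf{\large Supplemental Materials}
\end{center}
\setcounter{equation}{0}
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Preliminaries}\label{sm:pre}

All Hilbert spaces and outcome sets are finite, of arbitrary size. Inverses are taken on the support, and identity factors are often omitted. For a state $\rho$ on $S$, write $y_a(\rho)=\Tr[P_a\rho]$. Orthogonality of the Pauli operators gives
\begin{equation}\label{eq:parseval}
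\sum_{a\ne0}y_a(\rho)^2=d\Tr\rho^2-1\le d-1 .
\end{equation}

A Pauli map with $\lambda_0=1$ has error rates of the form $d^{-2}(1+\sum_{a\neq0}\pm\lambda_a)$. It is therefore a channel whenever $\sum_{a\ne0}|\lambda_a|\le1$. In particular, for $a\ne0$ and $|\theta|\le1$ the following are channels:
\begin{equation}
\Lambda_0(\rho)=\Tr[\rho]\,\frac Id,\qquad
\Lambda_{a,\theta}(\rho)=\Lambda_0(\rho)+\theta\,\Tr[P_a\rho]\,\frac{P_a}d .
\end{equation}
We write $p_0$ and $p_{a,\theta}$ for the outcome distributions of a given scheme under these channels, and $\E_0$ for expectation under $p_0$.

The relative entropy $D(\rho\|\omega)=\Tr[\rho(\ln\rho-\ln\omega)]$ is jointly convex and does not increase under channels (data processing). Directly from the definition, for states $\xi$ on $AS$ and $\omega_A$ on $A$,
\begin{equation}\label{eq:pyth}
D(\xi\,\|\,\omega_A\otimes I/d)=D(\xi\,\|\,\xi_A\otimes I/d)+D(\xi_A\|\omega_A).
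\end{equation}
Let $i$ be a random index, let $p_i,q_i$ be distributions, and let $G_i$ be events. Suppose $\E_ip_i(G_i)\ge\alpha\ge\alpha'\ge\E_iq_i(G_i)$. Data processing, joint convexity and monotonicity of the binary relative entropy then give
\begin{equation}\label{eq:test}
\E_iD(p_i\|q_i)\ \ge\ \alpha\ln\frac\alpha{\alpha'}+(1-\alpha)\ln\frac{1-\alpha}{1-\alpha'} .
\end{equation}

We use two further published results. Lieb's theorem~\cite{lieb} states that $(X,\sigma)\mapsto\Tr[X\sigma^{-1/2}X\sigma^{-1/2}]$ is jointly convex for Hermitian $X$ and $\sigma>0$. Freedman's inequality~\cite[Theorem~1.6]{freedman} implies the following. Let $Z_t$ be a martingale with $Z_0=0$ and $|Z_t-Z_{t-1}|\le J$, whose conditional variances always sum to at most $W$. Then for $x>0$,
\begin{equation}\label{eq:freedman}
\Pr\bigl[\max_tZ_t\ge x\bigr]\le\left(\frac{eW}{xJ}\right)^{x/J}.
\end{equation}

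\section{Models for learning with limited entanglement}\label{sm:models}

\begin{definition}
A \textbf{scheme} with $N$ uses consists of a state $\rho_1$ on $AS$, channels $\mathcal C_1,\dots,\mathcal C_{N-1}$ on $AS$, and a POVM on $AS$. Under the channel $\Lambda$, the states entering the successive uses are
\[
\rho^\Lambda_1=\rho_1,\qquad \rho^\Lambda_{t+1}=\mathcal C_t\bigl(\Lambda(\rho_t^\Lambda)\bigr).
\]
The POVM is applied to $\Lambda(\rho_N^\Lambda)$, and the estimates are functions of its outcome. The scheme is \textbf{$K$-bounded} if $\rho_t^\Lambda$ satisfies Eq.~\eqref{eq:K} for every $t$ and every Pauli channel $\Lambda$.
\end{definition}

Randomness, mid-circuit measurements and feedforward are included by storing records in $A$. A scheme has \emph{$k$ ancillary qubits} if, during each use of $\Lambda$, the system $A$ consists of $k$ qubits and classical registers. Between uses its workspace is unrestricted. Recall that a state has Schmidt number at most $K$ if it is a mixture of pure states of Schmidt rank at most $K$~\cite{th}.

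\begin{definition}[\cite{source}]\label{def:ef}
An \textbf{entanglement-free scheme} draws a label $o_0$ and prepares a corresponding state on $S$. After the $t$-th use of $\Lambda$, for $t=1,\dots,N$, it applies an instrument $\{\mathcal C_{o_t}\}_{o_t}$ on $S$, chosen according to the earlier outcomes $o_{<t}$. The effects of this instrument are $E_{o_t}=\mathcal C_{o_t}^\dagger(I)$. The instrument is trivial if all its effects are proportional to $I$. The number of measurements $\Nm$ is the largest number of nontrivial instruments along any outcome sequence.
\end{definition}

Reference~\cite{source} calls these classical-memory-assisted schemes. It proves that they are equivalent to schemes built from operations that are separable across $A$ and $S$.

\begin{proof}[Proof of Proposition~\ref{prop:models}]
Let $\psi$ be a pure state of Schmidt rank $r\le K$. The operator $\psi_A^{-1/2}\psi\,\psi_A^{-1/2}$ is positive with trace $r$, so it is at most $K I$. Conjugating by $\psi_A^{1/2}$ gives $\psi\le K\psi_A\otimes I$. This inequality is linear in the state, so it passes to mixtures. With $k$ ancillary qubits, the state conditioned on each classical record has Schmidt number at most $2^k$, and so does the mixture over records. Entanglement-free schemes are the case $k=0$. Finally, a state with positive partial transpose obeys the reduction criterion $\rho\le\rho_A\otimes I$~\cite{hh}.
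\end{proof}

The input-restricted coherent model of Ref.~\cite{kjo} is also covered. There, conditioned on the record, the input is a product of a memory state and a probe satisfying Eq.~\eqref{eq:K}. Such a product satisfies Eq.~\eqref{eq:K}, and so does a mixture of them.

\section{Tight bounds with limited entanglement}\label{sm:main}

Expand a state on $AS$ as $\rho=d^{-1}\sum_aX_a\otimes P_a$, where $X_a=\Tr_S[P_a\rho]$ and $X_0=\rho_A$. Define
\begin{equation}
w_a(\rho)=\Tr\bigl[X_a\rho_A^{-1/2}X_a\rho_A^{-1/2}\bigr]\ge0,\qquad
\kappa(\rho)=\Tr\bigl[\rho\,\rho_A^{-1/2}\rho\,\rho_A^{-1/2}\bigr].
\end{equation}
The number $w_a$ measures the sensitivity of the probe to $\lambda_a$. For a product state it equals $y_a(\rho_S)^2$. The total sensitivity is limited by entanglement.

\begin{lemma}\label{lem:sum}
We have $\sum_{a\ne0}w_a(\rho)=d\,\kappa(\rho)-1$. If $\rho$ satisfies Eq.~\eqref{eq:K}, then $\kappa(\rho)\le K$.
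\end{lemma}

\begin{proof}
Since $\Tr[P_aP_b]=d\,\delta_{ab}$, we have $\kappa=d^{-1}\sum_aw_a$, and $w_0=1$. The operator $\rho_A^{-1/2}\rho\,\rho_A^{-1/2}$ is positive, and its partial trace over $S$ is the projector $\Pi$ onto the support of $\rho_A$. Equation~\eqref{eq:K} therefore gives $\kappa(\rho)\le K\Tr[\sigma_A\Pi]\le K$.
\end{proof}

The next lemma is the key step. Its last term depends on $\rho$ alone, however different $\omega$ may be.

\begin{lemma}[Chain rule]\label{lem:chain}
Let $\rho,\omega$ be states on $AS$, and let $a\ne0$, $s=\pm1$ and $0<\theta<1/2$. Then
\begin{equation}
D\bigl(\Lambda_0(\rho)\,\|\,\Lambda_{a,s\theta}(\omega)\bigr)\ \le\ D(\rho\|\omega)+\frac{\theta^2}{2(1-\theta)^2}\,w_a(\rho).
\end{equation}
\end{lemma}

\begin{proof}
Put $\eta=\theta/(1-\theta)<1$. Comparing eigenvalues shows that
\begin{equation}
\Lambda_0=\theta\Lambda_{a,s}+(1-\theta)\Lambda_{a,-s\eta},\qquad
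\Lambda_{a,s\theta}=\theta\Lambda_{a,s}+(1-\theta)\Lambda_0 .
\end{equation}
Let $\xi=\rho_A\otimes I/d$ and $Y=-sX_a\otimes P_a/d$. Then $\Lambda_{a,-s\eta}(\rho)=\xi+\eta Y$, and this state has marginal $\rho_A$. We obtain
\begin{align}
D\bigl(\Lambda_0(\rho)\|\Lambda_{a,s\theta}(\omega)\bigr)
&\le\theta\,D\bigl(\Lambda_{a,s}(\rho)\|\Lambda_{a,s}(\omega)\bigr)+(1-\theta)\,D(\xi+\eta Y\,\|\,\omega_A\otimes I/d)\notag\\
&=\theta\,D\bigl(\Lambda_{a,s}(\rho)\|\Lambda_{a,s}(\omega)\bigr)+(1-\theta)\,D(\rho_A\|\omega_A)+(1-\theta)\,D(\xi+\eta Y\|\xi)\notag\\
&\le D(\rho\|\omega)+(1-\theta)\,D(\xi+\eta Y\|\xi).\label{eq:split}
\end{align}
The three lines use joint convexity, Eq.~\eqref{eq:pyth} and data processing, in that order.

It remains to bound $h(x)=D(\xi+xY\|\xi)$ at $x=\eta$. The operators $\xi\pm Y$ are channel outputs, so $-\xi\le Y\le\xi$, and we may work on the support of $\xi$. Since $\Tr Y=0$, we have $h(0)=h'(0)=0$. For $0\le x<1$, the integral representation of the logarithm gives
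\begin{equation}
h''(x)=\int_0^\infty\Tr\Bigl[\bigl(Y(\xi+xY+u)^{-1}\bigr)^2\Bigr]du
\le\frac1{1-x}\int_0^\infty\Tr\Bigl[\bigl(Y(\xi+u)^{-1}\bigr)^2\Bigr]du .
\end{equation}
For the inequality we used $\xi+xY\ge(1-x)\xi$ and the fact that $\Tr[(YB)^2]\le\Tr[(YB')^2]$ when $0\le B\le B'$, and then rescaled $u$ by $1-x$.

Evaluate the last integral in an eigenbasis of $\xi$. By Cauchy--Schwarz, $\int_0^\infty\frac{du}{(\xi_i+u)(\xi_j+u)}\le(\xi_i\xi_j)^{-1/2}$. The integral is thus at most $\Tr[(Y\xi^{-1/2})^2]=w_a(\rho)$. Taylor's formula now yields
\begin{equation}
h(\eta)\le w_a(\rho)\int_0^\eta\frac{\eta-x}{1-x}\,dx
=w_a(\rho)\sum_{i\ge2}\frac{\eta^i}{i(i-1)}
\le w_a(\rho)\,\frac{\eta^2(1+\eta)}2 .
\end{equation}
Insert this into Eq.~\eqref{eq:split} and use $(1-\theta)(1+\eta)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take any $(\varepsilon,\delta)$-learner, fix $\theta\in(\varepsilon,1/2)$, and write $\rho_t=\rho_t^{\Lambda_0}$. The experiments with $\Lambda_0$ and $\Lambda_{a,s\theta}$ start in the same state. Apply Lemma~\ref{lem:chain} to each use, and data processing to each $\mathcal C_t$ and to the final POVM. This gives
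\begin{equation}
D(p_0\|p_{a,s\theta})\le\frac{\theta^2}{2(1-\theta)^2}\sum_{t=1}^Nw_a(\rho_t).
\end{equation}
Let $G_s$ be the event $\{s\widehat\lambda_a\le0\}$. Since $\theta>\varepsilon$, we have $p_{a,s\theta}(G_s)\le\delta$. Also $p_0(G_+)+p_0(G_-)\ge1$. Apply Eq.~\eqref{eq:test} with $s$ uniform, $\alpha=1/2$ and $\alpha'=\delta$. Its right-hand side is $\frac12\ln\frac1{4\delta(1-\delta)}$, so
\begin{equation}
\sum_{t=1}^Nw_a(\rho_t)\ \ge\ \frac{(1-\theta)^2}{\theta^2}\ln\frac1{4\delta(1-\delta)}\qquad\text{for every }a\ne0 .
\end{equation}
The states $\rho_t$ do not depend on $a$. We may therefore sum over $a\neq 0$ using Lemma~\ref{lem:sum}. Letting $\theta$ decrease to $\varepsilon$ gives
\begin{equation}\label{eq:master}
\sum_{t=1}^N\bigl(d\,\kappa(\rho_t)-1\bigr)\ \ge\ (d^2-1)\,\frac{(1-\varepsilon)^2}{\varepsilon^2}\ln\frac1{4\delta(1-\delta)} .
\end{equation}
For a $K$-bounded scheme, the left-hand side is at most $N(dK-1)$.
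\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ebits}]
Let $\psi$ be a pure state with squared Schmidt coefficients $q_1\ge\dots\ge q_d$ and entanglement entropy $H$ in bits. Then $\kappa(\psi)=(\sum_i\sqrt{q_i})^2$. Since $q_i\le1/i$, we have $H\ge\sum_iq_i\log_2i$. By Cauchy--Schwarz,
\begin{equation}
\Bigl(\sum_{i\ge2}\sqrt{q_i}\Bigr)^2\le H\sum_{i=2}^d\frac1{\log_2i}\le H\Bigl(\sqrt d+\frac{2d}n\Bigr)\le\frac{4dH}n ,
\end{equation}
where the sum was split at $i=\sqrt d$. Hence $\kappa(\psi)\le2+8dH/n$.

The function $\kappa$ is convex. This follows from Lieb's theorem with $X=\rho$ and $\sigma=(\rho_A+u)\otimes I$, letting $u\downarrow0$. The entanglement of formation $E_F(\rho)$ is the least average entanglement entropy over pure-state decompositions of $\rho$. Therefore $\kappa(\rho)\le2+8dE_F(\rho)/n$ for every state. The left-hand side of Eq.~\eqref{eq:master} is then at most $2dN+8d^2\mathcal E/n$. Divide by $2d^2$ and use $d^2-1\ge3d^2/4$.
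\end{proof}

\section{The leading constant without entanglement}\label{sm:constant}

Fix an entanglement-free scheme and $0<\theta<1/2$. We first describe its likelihood ratios, which are also needed in the next section. From here on, sums over $a$ exclude $a=0$. We discard outcomes with $E_{o_t}=0$, which never occur. Along an outcome sequence, define:
\begin{itemize}
\item $\chi_t=1$ if the $t$-th instrument is nontrivial, and $\chi_t=0$ otherwise;
\item $u_a(t)$ and $\mu_{a,s}(t)$, the expectation values of $P_a$ in the state entering the $t$-th use, conditioned on $o_{<t}$, under $\Lambda_0$ and $\Lambda_{a,s\theta}$ respectively;
\item $v_a(t)=y_a(E_{o_t}/\Tr E_{o_t})$.
\end{itemize}
The quantities $\chi_t$, $u_a(t)$ and $\mu_{a,s}(t)$ are determined by $o_{<t}$. Moreover $|v_a(t)|\le\chi_t$ and $\sum_t\chi_t\le\Nm$.

Under $\Lambda_0$, the outcome $o_t$ has conditional probability $\Tr E_{o_t}/d$. Under $\Lambda_{a,s\theta}$, the $t$-th use outputs $(I+s\theta\mu_{a,s}(t)P_a)/d$. The likelihood ratio of the outcomes up to time $t$ is thus
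\begin{equation}
L_{a,s}(t)=\prod_{r=1}^t\bigl(1+s\theta\,\mu_{a,s}(r)\,v_a(r)\bigr).
\end{equation}

\begin{lemma}\label{lem:basic}
Put $\beta=1/(1-2\theta)$.
\begin{enumerate}
\item[(i)] We have $\E_0[v_a(t)\,|\,o_{<t}]=0$. If the real numbers $g_a$ are determined by $o_{<t}$, then
\[
\E_0\Bigl[\Bigl(\sum_ag_av_a(t)\Bigr)^2\,\Big|\,o_{<t}\Bigr]\le\chi_t\sum_ag_a^2 .
\]
\item[(ii)] There are numbers $\bar\mu_a(t)\ge\max_s|\mu_{a,s}(t)|$, determined by $o_{<t}$, such that for all weights $f_a\ge0$ and all $q\ge1$,
\[
\sum_af_a\,\bar\mu_a(t)^q\le\beta^q\max_\rho\sum_af_a|y_a(\rho)|^q .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The mean is $\sum_o\Tr[P_aE_o]/d=0$. If $\chi_t=0$, the second moment also vanishes. Otherwise let $G=\sum_ag_aP_a$. By Cauchy--Schwarz, the second moment is
\[
\sum_o\frac{(\Tr[GE_o])^2}{d\,\Tr E_o}\le\sum_o\frac{\Tr[G^2E_o]}d=\sum_ag_a^2 .
\]
(ii) Write $\mathcal C=\mathcal C_{o_t}$. Conditioning on $o_t$ gives the recurrence of Ref.~\cite{source},
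\[
\mu_{a,s}(t+1)=\frac{u_a(t+1)+s\theta\,\mu_{a,s}(t)\,c_a}{1+s\theta\,\mu_{a,s}(t)\,v_a(t)},\qquad
c_a=\frac{\Tr[P_a\,\mathcal C(P_a)]}{\Tr\mathcal C(I)} .
\]
Splitting $P_a$ into its two spectral projectors shows that $\|\mathcal C(P_a)\|_1\le\Tr\mathcal C(I)$, so $|c_a|\le1$. The denominator is at least $1-\theta$, and $\mu_{a,s}(1)=u_a(1)$. By induction,
\[
|\mu_{a,s}(t)|\le\bar\mu_a(t):=\frac1{1-\theta}\sum_{i=0}^{t-1}\Bigl(\frac\theta{1-\theta}\Bigr)^i|u_a(t-i)| .
\]
The coefficients sum to at most $\beta$, and each vector $u(t-i)$ equals $y(\rho)$ for some state $\rho$. The claim follows from the triangle inequality for the weighted $\ell_q$ norm.
\end{proof}

The effort spent on the label $a$ up to time $t$ is measured by
\begin{equation}
Q_a(t)=\theta^2\sum_{r\le t}\chi_r\,\bar\mu_a(r)^2 .
\end{equation}
By Lemma~\ref{lem:basic}(ii) and Eq.~\eqref{eq:parseval}, every outcome sequence satisfies
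\begin{equation}\label{eq:budget}
\sum_aQ_a(N)\le\beta^2\theta^2(d-1)\Nm .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:constant}]
Take $\theta\in(\varepsilon,1/2)$. By Eq.~\eqref{eq:budget}, some $a\ne0$ has
\begin{equation}\label{eq:smallq}
\bar Q:=\E_0Q_a(N)\le\frac{\beta^2\theta^2\Nm}{d+1}.
\end{equation}
Let $Z_s=\sum_ts\theta\mu_{a,s}(t)v_a(t)$. This is a sum of martingale differences, so $\E_0Z_s=0$ and $\E_0Z_s^2\le\bar Q$. Consequently
\[
\E_0\min_sZ_s=-\tfrac12\,\E_0|Z_+-Z_-|\ge-\bar Q^{1/2}.
\]
For $|x|\le\theta$ we have $\ln(1+x)\ge x-\frac{x^2}{2(1-\theta)}$. Hence $\ln L_{a,s}(N)\ge Z_s-\frac{Q_a(N)}{2(1-\theta)}$. The sign of $\widehat\lambda_a$ reveals $s$ except with probability $\delta$. Together with Jensen's inequality, this gives
\begin{equation}
2\delta\ \ge\ \sum_o\min_sp_{a,s\theta}(o)=\E_0\min_sL_{a,s}(N)\ \ge\ \exp\Bigl(-\bar Q^{1/2}-\frac{\bar Q}{2(1-\theta)}\Bigr).
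\end{equation}
With $z=(\bar Q/(1-\theta))^{1/2}$, we get $z+z^2/2\ge\ln\frac1{2\delta}$, that is, $z\ge\sqrt{1+2\ln\frac1{2\delta}}-1$. Combine this with Eq.~\eqref{eq:smallq} and let $\theta\downarrow\varepsilon$. The asymptotic statement follows by comparison with Eq.~\eqref{eq:upper} at $k=0$.
\end{proof}

\section{Bounds on simultaneous learning}\label{sm:sim}

\subsection{Entanglement-free schemes}

A simultaneous learner is in particular a learner, so Theorem~\ref{th:constant} gives $\Nm=\Omega(d\,\varepsilon^{-2}\log(1/\delta))$. This settles Theorem~\ref{th:sim} for $n<64$. For $n\ge64$ it remains to show that $\Nm=\Omega(nd/\varepsilon^2)$. Throughout this subsection, $n\ge64$ and
\begin{equation}
\theta=3\varepsilon\le\frac1{700n},\qquad \ell=\lfloor n/32\rfloor,\qquad \Gamma=4^\ell .
\end{equation}
Thus $\beta\le10/9$, $\Gamma\ge16$ and $\Gamma^4\le d^{1/4}$. We use only the sign $s=+1$ and drop it from the notation.

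We first show that there are few sets of labels at which a state can be aimed.

\begin{lemma}[Covering]\label{lem:cover}
For each $j\ge1$ there is a family $\mathcal F_j$ of sets of nonzero labels such that:
\begin{enumerate}
\item[(i)] $\ln|\mathcal F_j|\le24\cdot4^j\ln^2d$;
\item[(ii)] $|F|\le4^{j+1}d$ for every $F\in\mathcal F_j$;
\item[(iii)] for every state $\rho$, the set $\{a\ne0:|y_a(\rho)|>2^{-j}\}$ is contained in some $F\in\mathcal F_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use matrix multiplicative weights~\cite{online}. Put $\zeta=2^{-j-1}$ and $\sigma_H=e^H/\Tr e^H$. Given $\rho$, start with $H=0$. As long as some $P\in\{\pm P_a:a\ne0\}$ has $\Tr[P(\rho-\sigma_H)]>\zeta$, replace $H$ by $H+\zeta P$. The Golden--Thompson inequality and Hoeffding's lemma give
\[
\ln\Tr e^{H+\zeta P}-\ln\Tr e^H\le\ln\Tr[\sigma_He^{\zeta P}]\le\zeta\Tr[\sigma_HP]+\zeta^2/2 .
\]
Each update therefore lowers $D(\rho\|\sigma_H)$ by at least $\zeta^2/2$. This quantity starts at no more than $\ln d$, so there are at most $R=8\cdot4^j\ln d$ updates. At the end, $|y_a(\rho)-y_a(\sigma_H)|\le\zeta$ for all $a$.

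Let $\mathcal F_j$ consist of the sets $\{a\ne0:|y_a(\sigma_H)|>\zeta\}$, where $H$ ranges over sums of at most $R$ terms $\pm\zeta P_a$. There are at most $(2d^2)^R\le d^{3R}$ such sums, which gives (i). Equation~\eqref{eq:parseval} gives (ii), and the construction gives (iii).
\end{proof}

Call a vector $f=(f_a)_{a\ne0}$ with $0\le f_a\le2\Gamma$ \emph{balanced} if
\begin{equation}
\sum_{a\in F}f_a\le4\cdot8^jd\qquad\text{for all }1\le j\le\ell\text{ and }F\in\mathcal F_j .
\end{equation}
The base $8$ lies strictly between $4$ and $16$, which makes both sums in the next lemma geometric.

\begin{lemma}\label{lem:balanced}
Let $f$ be balanced and let $\rho$ be any state. Then
\begin{equation}
\sum_af_a\,y_a(\rho)^4\le66\,d,\qquad
\sum_{a\in F}f_a\,y_a(\rho)^2\le36\cdot2^jd\quad\text{for }F\in\mathcal F_j,\ j\le\ell .
\end{equation}
\end{lemma}

\begin{proof}
For $1\le i\le\ell$, the labels with $2^{-i}<|y_a|\le2^{1-i}$ have total $f$-weight at most $4\cdot8^id$, by Lemma~\ref{lem:cover}(iii). In the first sum, the labels with $|y_a|\le2^{-\ell}$ contribute at most $2\Gamma\,4^{-\ell}\sum_ay_a^2\le2d$. The first sum is thus at most
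\[
2d+\sum_{i=1}^\ell16^{1-i}\cdot4\cdot8^id\le66\,d .
\]
In the second sum, the labels with $|y_a|\le2^{-j}$ contribute at most $4^{-j}\sum_{a\in F}f_a\le4\cdot2^jd$. The others contribute at most $\sum_{i=1}^j4^{1-i}\cdot4\cdot8^id\le32\cdot2^jd$.
\end{proof}

We now stop each likelihood ratio once it is large, or once much effort has been spent on its label. Define
\begin{equation}
\tau_a=\min\{t\le N:\ L_a(t)>\Gamma\ \text{ or }\ Q_a(t)>\Gamma^2\},\qquad f_a(t)=L_a(t\wedge\tau_a),
\end{equation}
where $\tau_a=\infty$ if there is no such $t$, and $\wedge$ denotes the minimum. Under $p_0$, each $f_a$ is a martingale with $f_a(0)=1$ and
\begin{equation}\label{eq:increment}
f_a(t)-f_a(t-1)=\mathbf 1\{t\le\tau_a\}\,\theta f_a(t-1)\,\mu_a(t)\,v_a(t).
\end{equation}
If $t\le\tau_a$, then $f_a(t-1)\le\Gamma$. Hence $0\le f_a(t)\le2\Gamma$ at all times. Similarly, $Q_a(N\wedge\tau_a)\le\Gamma^2+\beta^2\theta^2\le2\Gamma^2$.

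\begin{lemma}\label{lem:stay}
With $p_0$-probability at least $1-1/d$, the vector $f(t)$ is balanced for all $0\le t\le N$.
\end{lemma}

\begin{proof}
For $F\in\mathcal F_j$ we have $\sum_{a\in F}f_a(0)=|F|\le2\cdot8^jd$, so $f(0)$ is balanced. Let $t^*$ be the first time at which $f(t)$ is not balanced. For $j\le\ell$ and $F\in\mathcal F_j$, consider the martingale
\[
Z^F_t=\sum_{a\in F}f_a(t\wedge t^*)-|F| .
\]
If $t^*\le N$, then one of these martingales reaches $x_j=2\cdot8^jd$.

We first bound the increments. For $t\le t^*$, the vector $f(t-1)$ is balanced. Equation~\eqref{eq:increment}, Cauchy--Schwarz, Lemma~\ref{lem:basic}(ii) and Lemma~\ref{lem:balanced} then give
\begin{align}
|Z_t^F-Z_{t-1}^F|
&\le\theta\Bigl(\sum_{a\in F}f_a(t-1)\,\bar\mu_a(t)^2\Bigr)^{1/2}\Bigl(\sum_{a\in F}f_a(t-1)\,v_a(t)^2\Bigr)^{1/2}\notag\\
&\le36\beta\theta\,2^jd\ \le\ \frac{2^jd}{25\ln d}=:J_j .
\end{align}
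The last step uses $36\beta\le40$ and $1000\,\theta\ln d\le1$.

Next, by Eq.~\eqref{eq:increment} and Lemma~\ref{lem:basic}(i), the conditional variances sum to at most
\begin{equation}
\Gamma^2\sum_{a\in F}Q_a(N\wedge\tau_a)\le2\Gamma^4|F|\le8\cdot4^j\,\Gamma^4d=:W_j .
\end{equation}
We have $x_j/J_j=50\cdot4^j\ln d$ and, since $n\ge64$,
\[
\frac{eW_j}{x_jJ_j}=\frac{100e\,\Gamma^4\ln d}{4^jd}\le25e\,d^{-3/4}\ln d\le d^{-1/2}.
\]
By Eq.~\eqref{eq:freedman}, $Z^F$ reaches $x_j$ with probability at most $\exp(-25\cdot4^j\ln^2d)$. A union bound with Lemma~\ref{lem:cover}(i) gives
\[
p_0(t^*\le N)\le\sum_{j\ge1}\exp(-4^j\ln^2d)\le1/d .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:sim}]
We first bound the information in the stopped ratios. By Eq.~\eqref{eq:increment}, $f_a(t)=f_a(t-1)(1+x)$, where $x$ has conditional mean zero and $|x|\le\theta\bar\mu_a(t)|v_a(t)|$. Using $(1+x)\ln(1+x)\le x+x^2$ and summing over $t$ and $a$, we get
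\begin{equation}
\sum_a\E_0\bigl[f_a(N)\ln f_a(N)\bigr]\le\theta^2\,\E_0\sum_{t=1}^N\sum_af_a(t-1)\,\bar\mu_a(t)^2\,v_a(t)^2 .
\end{equation}
The inner sum vanishes if $\chi_t=0$, and it is always at most $2\Gamma\beta^2d\le3\Gamma d$. If $f(t-1)$ is balanced, it is at most $66\beta^2d\le82d$, by Cauchy--Schwarz, Lemma~\ref{lem:basic}(ii) with $q=4$, and Lemma~\ref{lem:balanced}. Lemma~\ref{lem:stay} therefore gives
\begin{equation}\label{eq:info}
\sum_a\E_0\bigl[f_a(N)\ln f_a(N)\bigr]\le\theta^2\Nm\,(82d+3\Gamma)\le83\,\theta^2d\,\Nm .
\end{equation}

Let $\widehat a$ be the nonzero label with the largest estimate, with ties broken in a fixed way. Since $\theta=3\varepsilon$, a simultaneous learner has $p_{a,\theta}(\widehat a=a)\ge2/3$ for every $a\ne0$. Changing measure, with optional stopping for the first term, we find
\begin{align}
\tfrac23&\le p_{a,\theta}(\tau_a\le N)+p_{a,\theta}(\tau_a=\infty,\ \widehat a=a)\notag\\
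&\le\E_0\bigl[f_a(N)\,\mathbf 1\{\tau_a\le N\}\bigr]+\Gamma\,p_0(\widehat a=a)\notag\\
&\le\E_0\bigl[f_a(N)\,\mathbf 1\{f_a(N)>\Gamma\}\bigr]+\Gamma\,p_0\bigl(Q_a(N)>\Gamma^2\bigr)+\Gamma\,p_0(\widehat a=a).
\end{align}
Now sum over $a$. For the first term, use $x\,\mathbf 1\{x>\Gamma\}\le(x\ln x+1)/\ln\Gamma$ and Eq.~\eqref{eq:info}. For the second, Eq.~\eqref{eq:budget} shows that at most $2\theta^2d\Nm/\Gamma^2$ labels have $Q_a(N)>\Gamma^2$. The third term sums to $\Gamma$. Since $\Gamma\ge\ln\Gamma$, we obtain
\begin{equation}
\frac23\,(d^2-1)\le\frac{85\,\theta^2d\,\Nm+(d^2-1)}{\ln\Gamma}+\Gamma .
\end{equation}
Here $1/\ln\Gamma<0.37$ and $\Gamma<0.01\,(d^2-1)$. It follows that $85\,\theta^2d\,\Nm\ge\frac14(d^2-1)\ln\Gamma$. Finally, $\ln\Gamma\ge(n/64)\ln4$, so $\Nm=\Omega(nd/\varepsilon^2)$.
\end{proof}

\subsection{Schemes with limited entanglement}

\begin{proof}[Proof of Theorem~\ref{th:simK}]
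Let $\theta=3\varepsilon\le1/5$. Then $m\ge2$ and $2\theta m\le1$. For a set $B$ of at most $m$ nonzero labels, let $\Lambda_{B,x}$ have eigenvalue $x$ on $B$ and eigenvalue $0$ on all other nonzero labels. This is a channel for $|x|\le2\theta$. Write $p_B$ for the outcome distribution under $\Lambda_{B,\theta}$.

For $|B|=m-1$ and a nonzero label $a\notin B$, we have
\begin{equation}
\Lambda_{B,\theta}=\tfrac12\Lambda_{B,2\theta}+\tfrac12\Lambda_0,\qquad
\Lambda_{B\cup\{a\},\theta}=\tfrac12\Lambda_{B,2\theta}+\tfrac12\Lambda_{a,2\theta}.
\end{equation}
Joint convexity, data processing and Lemma~\ref{lem:chain} give
\begin{equation}
D\bigl(\Lambda_{B,\theta}(\rho)\,\|\,\Lambda_{B\cup\{a\},\theta}(\omega)\bigr)
\le D(\rho\|\omega)+\frac{\theta^2}{(1-2\theta)^2}\,w_a(\rho)
\le D(\rho\|\omega)+25\,\varepsilon^2w_a(\rho).
\end{equation}
Iterating over the uses yields $D(p_B\|p_{B\cup\{a\}})\le25\,\varepsilon^2\sum_tw_a(\rho_t^{\Lambda_{B,\theta}})$. Choose $B$ uniformly among the sets of size $m-1$. Then choose $a$ uniformly among the $d^2-m\ge d^2/2$ nonzero labels outside $B$. By Lemma~\ref{lem:sum},
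\begin{equation}\label{eq:upK}
\E_{B,a}\,D(p_B\|p_{B\cup\{a\}})\le50\,\varepsilon^2NK/d .
\end{equation}

Let $\widehat B=\{b\ne0:\widehat\lambda_b>\theta/2\}$, so that $p_B(\widehat B=B)\ge1-\delta\ge2/3$. Conditioned on $B'=B\cup\{a\}$, the label $a$ is uniform in $B'$. The $m$ events $\{\widehat B=B'\setminus\{a\}\}$ with $a\in B'$ are disjoint, and each is a failure of the learner under $\Lambda_{B',\theta}$. Hence $\E_{B,a}\,p_{B\cup\{a\}}(\widehat B=B)\le\delta/m$. Equation~\eqref{eq:test} and $m/\delta\ge6$ now give
\begin{equation}
\E_{B,a}\,D(p_B\|p_{B\cup\{a\}})\ge\frac23\ln\frac m\delta-\ln2\ge\frac14\ln\frac m\delta .
\end{equation}
Comparing with Eq.~\eqref{eq:upK} proves the theorem.
\end{proof}

\section{Comparison of upper and lower bounds}\label{sm:compare}

We recall the protocol of Ref.~\cite{czsj} behind Eq.~\eqref{eq:upper}. The first $k$ system qubits form Bell pairs with the ancilla and are measured in the Bell basis. The Pauli group on the other $n-k$ qubits is covered by at most $2^{n-k}+1$ maximal stabilizer groups. For each such group $G$, these qubits are prepared in a stabilizer state of $G$ and measured in its eigenbasis. One use of the channel then yields a $\pm1$ variable of mean $\lambda_a$ for every $P_a$ whose last $n-k$ factors lie in $G$. By Hoeffding's inequality, $\lceil2\varepsilon^{-2}\ln(2/\delta)\rceil$ uses per group suffice. Taking $k=\lfloor\log_2K\rfloor$ matches Theorem~\ref{th:main} up to a constant factor for every $K\in[1,d]$ and $\delta\le1/3$.

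At $\varepsilon=0.1$ and $\delta=1/3$, the entanglement-free bound stated in Ref.~\cite{source} is $0.01\times2^n/\varepsilon^2$, for $n\ge5$. At the same parameters and for all $n$, Theorem~\ref{th:constant} gives $\Nm\ge0.068\times2^n/\varepsilon^2$, and Theorem~\ref{th:main} gives $N\ge0.095\times2^{n-k}/\varepsilon^2$ for every $0\le k\le n$.

\end{document}
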